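\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\Erc}{E_{\rm rc}}

\begin{document}

\title{Tightness of the pairwise-error converse for additive decoding metrics over channels with a common output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
\textit{Elkayam and Feder placed the error probability of the best code, under a given decoding metric, between a converse and a random coding bound. The gap depends on an unknown optimal prior. We bound this gap for finite-alphabet channels having an output letter that every input can produce. For a memoryless channel of this kind and any real additive metric with positive mismatch capacity, the ratio of the two optimized bounds at block length $n$ is at most $\exp(K\log^{3/2}(n/F)/\sqrt n)$, where $F$ is the converse and $K$ is a constant. The converse is therefore exact up to a factor $1+o(1)$ when $\log(1/F)=o(n^{1/3})$. This remains true with an arbitrary state process independent of the input, under assumptions that are uniform in the state. For memoryless channels with a common output we also prove a stronger converse. It shows that under maximum likelihood decoding their bound, which is then the meta-converse, is exponentially loose at every positive rate below the critical rate.}

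\section{Introduction}

Finite block length analysis looks for an achievable bound and a converse that nearly coincide. For maximum likelihood (ML) decoding on a discrete memoryless channel (DMC), the bounds of Polyanskiy, Poor and Verd\'u \cite{ppv} can be compared through the normal approximation. No such approximation is known for the best code under a mismatched metric. The capacity has an information spectrum formula \cite{sb-general}, but single-letter ensembles need not attain it \cite{cn,mono}, and the second order rates of \cite{smg} are achievability results.

Elkayam and Feder \cite{ef} gave a pair of bounds that hold for every channel and metric. A prior $Q$ defines a quantity $F_Q(R)$ and a clipped union bound $P_Q(R)$, and the least error probability $\eps^*$ at rate $R$ satisfies
\[
F^*:=\inf_Q F_Q(R)\ \le\ \eps^*\ \le\ P^*:=\inf_Q P_Q(R).
\]
They expressed the factor $P_Q/F_Q$ through the slope of $\log P_Q$, and showed that in the matched case $F^*$ is the minimax meta-converse. Their theorem does not say how large the factor is. In later work \cite{ef26} they bounded the gap in rate for a fixed prior whose spectrum $F_Q$ is log-concave. Under mismatch there is no description of the optimal prior from which this property could be checked. For general matched channels, Barman and Fawzi \cite{bf} proved $1-\eps^*\ge(1-1/e)(1-F^*)$ and showed that the constant is best possible. Some assumption on the channel is thus needed for the converse to be exact.

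We assume that some output letter can be produced by every input. This holds for all DMCs with positive transition probabilities, for erasure channels, and for every binary-input DMC that is not noiseless. We prove two results.

\emph{The factor tends to one, also under mismatch.} For every real additive metric with positive mismatch capacity, at every block length $n\ge2$ and every code size,
\begin{equation}\label{eq:intro}
F^*\le\eps^*\le P^*\le F^*\exp\left(K\,\frac{\log^{3/2}(n/F^*)}{\sqrt n}\right).
\end{equation}
The last factor tends to one when $\log(1/F^*)=o(n^{1/3})$. Nothing is assumed about the optimal prior. The channel may also have a state with arbitrary memory, provided the state is independent of the input and conditions (H1) and (H2) below hold. For a DMC at a fixed rate, we deduce that the converse gives the error exponent to leading order as the rate approaches the mismatch capacity.

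\emph{Below the critical rate the converse is exponentially loose.} For a DMC with a common output we bound the reliability function by the random coding formula plus an explicit quadratic term. This bound is strictly smaller than the sphere packing exponent at every positive rate below the critical rate. At each such rate $\eps^*/F^*$ grows exponentially for the ML metric, and for additive metrics close enough to it.

The second result has several predecessors. The straight line bound \cite{sgb} improves on sphere packing up to its point of tangency. For the binary symmetric channel, Barg and McGregor \cite{bm} and Burnashev \cite{bur} found the exact exponent on an interval below the critical rate. The closest work for general DMCs is by Somekh-Baruch \cite{sb-rel}, who reports strict gains in a range of low rates. Two steps of our proof follow her method: forming a list from an auxiliary output, and extracting pairs with nearly symmetric joint type. We add a choice of auxiliary output, and an evaluation, that give a gain at all rates below the critical one. It may be possible to obtain the same bound by inserting this choice in her general formula. The choice was suggested by the Poisson channel, for which expurgation gains nothing \cite{wyner}.

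Section \ref{sec:back} gives the model and the facts taken from \cite{ef}. Section \ref{sec:over} shows how to enlarge an arbitrary code at a small cost in error probability. Section \ref{sec:main} derives \eqref{eq:intro} and its consequences. Section \ref{sec:conv} proves the new converse, and Section \ref{sec:disc} lists what remains open.

\section{Notation and Background}\label{sec:back}

\subsection{Notation}
The alphabets $\cX,\cY$ are finite, words of length $n$ are written in bold, and logarithms are natural. We write $R=\log M$ for a code with $M$ words, and $r$ for a rate per channel use. The standard normal distribution function is $\Phi$, and $d(\cdot\|\cdot)$ is the binary divergence.

\subsection{Random Coding and the Converse}
Messages are equiprobable, and codewords may repeat. The decoder maximizes a metric $m(\bx,\by)$ and breaks ties uniformly. Let $\eps^*(M)$, or $\eps^*(n,M)$, be the least average error probability. Deleting words from a code does not increase the conditional error probability of a remaining word. In particular $\eps^*(M)$ is nondecreasing in $M$.

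Let $\bX\sim Q$, let $\bY$ be the channel output, and let $\mathcal U$ be independent and uniform on $[0,1]$. The randomized pairwise error probability of \cite{ef} is
\[
p_e=Q\{\bx':m(\bx',\bY)>m(\bX,\bY)\}+\mathcal U\cdot Q\{\bx':m(\bx',\bY)=m(\bX,\bY)\}.
\]
Put $F_Q(z)=\Pr\{p_e\ge e^{-z}\}$ and $P_Q(R)=\E\min(1,e^Rp_e)$, and let $F^*,P^*$ be their infima over $Q$. We use three facts from \cite{ef}.
\begin{itemize}
\item[(F1)] If $\bX\sim Q$ is independent of $\bY$, then $p_e$ is uniform on $[0,1]$.
\item[(F2)] For every $Q$, $\eps^*(M)\le\E\min(1,(M-1)p_e)$.
\item[(F3)] If $Q$ is the empirical distribution of a code with $M$ words, the error probability of that code equals $F_Q(\log M)$.
\end{itemize}
Splitting on the event $p_e\ge e^{-z}$ gives, for all $A\ge0$ and all $z$,
\begin{equation}\label{eq:split}
\E\min(1,Ap_e)\le F_Q(z)+Ae^{-z}.
\end{equation}

\subsection{Channels and Metrics}
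We consider channels and metrics of the form
\begin{equation}\label{eq:model}
W(\by|\bx)=\E\prod_{i=1}^nW_{S_i}(y_i|x_i),\qquad m(\bx,\by)=\sum_{i=1}^nm(x_i,y_i).
\end{equation}
The state sequence $(S_1,\dots,S_n)$ is independent of the input and otherwise arbitrary. A DMC has a single state. The metric is real-valued, except that $m(x,y)=-\infty$ is allowed where $W_s(y|x)=0$ for all $s$. The two conditions are:
\begin{itemize}
\item[(H1)] There are $w\in(0,1)$ and a distribution $\nu$ on $\cY$ with $W_s(y|x)\ge w\nu(y)$ for all $s,x,y$.
\item[(H2)] There are $a,b\in\cX$, $\lambda>0$ and $\zeta\in(0,1)$ such that, for all states $s,s'$,
\[
\E_{W_s(\cdot|a)}\,e^{\lambda(m(b,Y)-m(a,Y))}\cdot\E_{W_{s'}(\cdot|b)}\,e^{\lambda(m(a,Y)-m(b,Y))}\le\zeta .
\]
\end{itemize}
A DMC with positive capacity and a common output satisfies (H1) with $w=\sum_y\min_xW(y|x)$. Its ML metric satisfies (H2) with $\lambda=1/2$.

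For a DMC, the mismatch capacity $C_m$ is the supremum of the rates $r$ with $\eps^*(n,\lceil e^{nr}\rceil)\to0$. For a real-valued metric, (H2) is equivalent to $C_m>0$. One direction follows from Lemma \ref{lem:aux} below. For the other, Csisz\'ar and Narayan \cite{cn} showed that $C_m>0$ requires $\E m(X,Y)>\E m(X',Y)$ for some input law, where $X'$ is an independent copy of $X$. Symmetrizing gives a pair $a,b$ for which the product in (H2), equal to $1$ at $\lambda=0$, has a negative derivative there.

Under (H1) we use Doeblin's representation of the channel. Draw independent Bernoulli($w$) \emph{flags} $\xi_i$, independent of the input and the states. If $\xi_i=1$, draw $Y_i$ from $\nu$. Otherwise draw it from $(W_{S_i}(\cdot|x_i)-w\nu)/(1-w)$. Conditioning on all flags being $1$ and using (F1) gives $F^*(\log M)\ge w^n(1-1/M)$.

\subsection{Binary Hypothesis Testing}
For $0\le k\le n$ let $N_k$ be distributed as $k+\mathrm{Bin}(n-k,w)$, and define
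\begin{equation}\label{eq:g}
g_k(u)=\max\{\E\phi(N_k):\ 0\le\phi\le1,\ \E\phi(N_0)\le u\}.
\end{equation}
In the notation of \cite{ppv}, $g_k(u)=1-\beta_{1-u}(N_0,N_k)$. It is nondecreasing in $u$.

\begin{lemma}\label{lem:g}
The likelihood ratio $\Lambda(j)=\Pr\{N_k=j\}/\Pr\{N_0=j\}$ is nondecreasing in $j$. For $0<u\le1$ and $1\le k\le n$,
\[
g_k(u)\le u\exp\left(\frac kw\sqrt{\frac{\log(1/u)}{2n}}\right).
\]
\end{lemma}
The proof is in the appendix.

\section{Analysis of a Code with Overwritten Positions}\label{sec:over}

The number of flags fluctuates by about $\sqrt n$. A code therefore hardly notices if we set $k\ll\sqrt n$ further flags at random positions. Those positions then carry nothing, and can be given to a second code. Puncturing and product codes are standard. The point here is that the cost is controlled for an arbitrary code and its prescribed decoder.

For a set $I$ of $k$ positions, consider the least error probability of an $M$-word code that is sent and decoded on $I$ alone. Let $\delta_k(M)$ be its maximum over $I$. Put $J=(n+1)^{|\cX||\cY|}$.

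\begin{theorem}\label{th:exchange}
Assume \eqref{eq:model} and (H1). For all positive integers $M_1,M_2$, all $1\le k\le n$ and all $0<\eta<1$,
\begin{equation}\label{eq:exchange}
\eps^*\left(\left\lceil\frac{\eta M_1}{J}\right\rceil M_2\right)\le\frac{g_k(\eps^*(M_1))}{1-\eta}+\delta_k(M_2).
\end{equation}
\end{theorem}

\begin{proof}
Take an optimal code with $M_1$ words and write $g=g_k(\eps^*(M_1))$. Let $\phi(j)$ be its error probability given that the flags form a uniformly random set of size $j$. Then $\E\phi(N_0)=\eps^*(M_1)$.

Choose a uniformly random set $I$ of $k$ positions and force the flags in $I$ to be $1$. The new flag vector is exchangeable, and its weight is distributed as $N_k$. The error probability becomes $\E\phi(N_k)$, which is at most $g$ by \eqref{eq:g}. In this experiment the outputs on $I$ are drawn from $\nu$, independently of everything else, and the other positions use the original channel. So there are a fixed $I$ and a fixed $\bz_I$, with all letters in the support of $\nu$, such that the decoder applied to $(\bz_I,\bY_{I^c})$ errs with probability at most $g$.

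Partition the codewords by the joint type of $(\bx_I,\bz_I)$. There are at most $J$ classes. Those with fewer than $\eta M_1/J$ words hold fewer than $\eta M_1$ words in all. Hence some class has at least $\lceil\eta M_1/J\rceil$ words and average conditional error probability at most $g/(1-\eta)$. Keep only the best $\lceil\eta M_1/J\rceil$ words of this class.

The sum $\sum_{i\in I}m(x_i,z_i)$ is the same for all these words, and it is finite by (H1). It has no effect on the decisions or on the ties. Deleting the positions in $I$ thus gives a code on $I^c$ with error probability at most $g/(1-\eta)$.

Form the product of this code with the best $M_2$-word code on $I$. Since the metric is additive, the set of maximizers is the product of the two sets of maximizers. Uniform tie breaking therefore decodes the two parts separately. By \eqref{eq:model}, the marginal law of the output on each part depends only on the input on that part. The union bound gives \eqref{eq:exchange}.
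\end{proof}

\begin{lemma}\label{lem:aux}
Assume \eqref{eq:model} and (H2), and let $c=\frac12\log\frac{2}{1+\zeta}>0$. For even $k$, $\delta_k(M)\le(M-1)e^{-ck}$.
\end{lemma}

\begin{proof}
Split $I$ into $k/2$ pairs. Draw the codewords independently, placing $ab$ or $ba$ on each pair with equal probability. Let $\bX$ be the transmitted word and $\bX'$ another one. Given the states, $\E\exp(\lambda[m(\bX',\bY)-m(\bX,\bY)])$ is a product over the pairs, and each factor is at most $(1+\zeta)/2$. Markov's inequality and the union bound complete the proof.
\end{proof}

\section{The Factor between the Converse and the Clipped Union Bound}\label{sec:main}

Random coding from the optimal prior comes close to $F^*$ once the rate is lowered by about $\log(1/F^*)$ nats. Theorem \ref{th:exchange} recovers these nats. This gives the main result of the paper.

\begin{theorem}\label{th:main}
Assume \eqref{eq:model}, (H1) and (H2). There is a constant $K$, depending only on $|\cX|,|\cY|,w,\zeta$, with the following property. For all $n\ge2$, all $M=e^R\ge2$, every law of the states, and every $f$ with $F^*(R)\le f\le1$,
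\begin{equation}\label{eq:main}
F^*(R)\le\eps^*(M)\le P^*(R)\le f\exp\left(K\,\frac{\log^{3/2}(n/f)}{\sqrt n}\right).
\end{equation}
\end{theorem}

\begin{proof}
The first two inequalities are (F3) and (F2). Put $\ell=\log(n/f)$, so that $e^{-\ell}=f/n$ and $\ell\ge\log n\ge\log2$. Let $k$ be the least even integer with $k\ge(4+2|\cX||\cY|)\ell/c$. Then $k\le K_1\ell$, where $K_1$ depends only on $|\cX|,|\cY|,\zeta$.

If $k>n$, then $\ell>n/K_1$. For $K\ge\sqrt{K_1}$ the right side of \eqref{eq:main} is then at least $fe^\ell=n$, and there is nothing to prove. Suppose that $k\le n$.

Let $M_1=\lceil Me^{-\ell}\rceil$. Apply (F2) and \eqref{eq:split} with $z=R$, and take the infimum over $Q$. This gives
\[
\eps^*(M_1)\le u:=\min\{1,\ f(1+1/n)\}.
\]
Let $M_2=\lceil nJe^{2\ell}\rceil$. Since $n\le e^\ell$ and $n+1\le e^{2\ell}$, Lemma \ref{lem:aux} gives
\[
\delta_k(M_2)\le e^{(3+2|\cX||\cY|)\ell-ck}\le e^{-\ell}.
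\]
Apply Theorem \ref{th:exchange} with $\eta=1/n$, and then Lemma \ref{lem:g} with $\log(1/u)\le\ell$. We obtain a code with $M'\ge M_1e^{2\ell}\ge Me^\ell$ words and error probability
\[
\eps'\le\frac{n+1}{n-1}\,f\exp\left(\frac{K_1\ell^{3/2}}{w\sqrt{2n}}\right)+\frac fn .
\]
Let $Q'$ be the empirical distribution of this code. By \eqref{eq:split} with $z=\log M'$ and (F3),
\[
P^*(R)\le P_{Q'}(R)\le\eps'+\frac{M}{M'}\le f\left(1+\frac6n\right)\exp\left(\frac{K_1\ell^{3/2}}{w\sqrt{2n}}\right).
\]
As $\ell\ge\log 2$, the factor $1+6/n$ can be absorbed into the constant.
\end{proof}

Taking $f=F^*$ or $f=\max(F^*,1/n)$ gives the following.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:model}, and (H1) and (H2) with fixed constants. Let $n\to\infty$, with $M=M_n\ge2$.
\begin{enumerate}
\item If $\log(1/F^*)=o(n^{1/3})$, then $\eps^*/F^*\to1$ and $P^*/F^*\to1$.
\item If $F^*\to0$ and $\log(1/F^*)=o(n)$, then $\log\eps^*/\log F^*\to1$.
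\item Uniformly in $M$, $0\le\eps^*-F^*=O(\log^{3/2}n/\sqrt n)$.
\end{enumerate}
\end{corollary}

\begin{remark}
With memory in the state, the ML metric need not be additive. Theorem \ref{th:main} holds for it as well, provided some additive metric satisfies (H2). In the proof of Theorem \ref{th:exchange}, keep the original decoder on $(\bz_I,\bY_{I^c})$ and decode the second code with that additive metric. ML decoding of the product code can only do better.
\end{remark}

For a DMC, Theorem \ref{th:exchange} also limits how sharply the error probability can change with the rate. With $M=\lceil e^{nr}\rceil$, define
\[
E_m(r)=\liminf_n-\tfrac1n\log\eps^*(n,M),\qquad E_F(r)=\liminf_n-\tfrac1n\log F^*(\log M).
\]
Let $M^*(n,\eps)$ be the largest $M$ with $\eps^*(n,M)\le\eps$.

\begin{theorem}\label{th:dmc}
Let a DMC and an additive metric satisfy (H1) and (H2).
\begin{enumerate}
\item For $0<r<C_m$, $E_m(r)\le d\big(1-(1-w)r/C_m\,\big\|\,w\big)$.
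\item As $r\uparrow C_m$, $\big(1-O(C_m-r)\big)E_F(r)\le E_m(r)\le E_F(r)$.
\item For $0<\eps_1<\eps_2<1$,
\[
\liminf_n\frac{\log M^*(n,\eps_2)-\log M^*(n,\eps_1)}{\sqrt n}\ge C_m\sqrt{\frac{w}{1-w}}\,\big(\Phi^{-1}(\eps_2)-\Phi^{-1}(\eps_1)\big).
\]
\end{enumerate}
\end{theorem}

The proof is in the appendix. Part 1 uses the usual change of measure argument for sphere packing \cite{ck}. For ML decoding on the binary erasure channel, part 1 is an equality above the critical rate, and part 3 is an equality by the normal approximation \cite{ppv}.

\section{A Stronger Converse}\label{sec:conv}

\subsection{General channel}

The following elementary bound holds for every decoder. It is a form of the auxiliary receiver argument of \cite{sb-rel}.

\begin{lemma}\label{lem:match}
Let $\bx_1,\dots,\bx_M$ be a code with error probability $\eps$ on a channel $W$ with finite output alphabet, and let $T(\bz|\by)$ be any channel. For each $\bz$ let $\mathcal M_\bz$ be a family of disjoint pairs of messages. Then
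\[
M\eps\ge\sum_\bz\ \sum_{\{j,j'\}\in\mathcal M_\bz}\ \sum_\by T(\bz|\by)\min\{W(\by|\bx_j),W(\by|\bx_{j'})\}.
\]
\end{lemma}

\begin{proof}
We have $M\eps\ge\sum_\by\big[\sum_jW(\by|\bx_j)-\max_jW(\by|\bx_j)\big]$. For each $\bz$, the bracket is at least the sum of the minima over $\mathcal M_\bz$. Average this inequality with the weights $T(\bz|\by)$.
\end{proof}

We choose the pairs with a lemma that goes back to Koml\'os \cite{komlos}; see \cite{bd,sb-rel} for its use in coding. A proof is included in the appendix.

\begin{lemma}\label{lem:ramsey}
For every finite alphabet $\mathcal A$ and every $\theta>0$ there is an $L$ with the following property, for all $n$. Any list of $L$ words in $\mathcal A^n$ contains two entries with joint type $\Pi$, and a nonempty sublist whose $i$-th letters have empirical distribution $\mu_i$, such that
\[
\Big|\Pi(a,b)-\frac1n\sum_{i=1}^n\mu_i(a)\mu_i(b)\Big|\le\theta\qquad\text{for all }a,b\in\mathcal A .
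\]
\end{lemma}

\subsection{Memoryless channel}

Let $W$ now be a DMC. For an input distribution $\pi$ and a channel $V$, put $\Delta(\pi,V)=\max\{I(\pi,V)-r,0\}$. The sphere packing and random coding exponents are \cite{ck}
\[
\Esp(r)=\max_\pi\min_{V:\,\Delta(\pi,V)=0}D(V\|W|\pi),\qquad
\Erc(r)=\max_\pi\min_V\{D(V\|W|\pi)+\Delta(\pi,V)\}.
\]
Under (H1) both are finite, as the choice $V(\cdot|x)=\nu$ shows. The critical rate is $r_{\rm cr}=\inf\{r>0:\Erc(r)=\Esp(r)\}$. The reliability function is $E(r)=\limsup_n-\frac1n\log\eps^*(n,\lceil e^{nr}\rceil)$ under ML decoding. It bounds the exponent of every other metric.

\begin{theorem}\label{th:conv}
For a DMC satisfying (H1) and every $r>0$,
\begin{equation}\label{eq:conv}
E(r)\le\sup_\pi\min_V\left\{D(V\|W|\pi)+\Delta(\pi,V)+\frac{\Delta(\pi,V)^2}{2w^2r^2}\right\}.
\end{equation}
\end{theorem}

The proof has four steps.
\begin{enumerate}
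\item Replace each output, with probability $t$, by a sample from $\nu$. Given this degraded output, the true output is only weakly informative.
\item Above the mutual information of the degraded channel, most codewords lie in long lists, which can be split into pairs.
\item For small $t$, the exponent of each pair exceeds the random coding value by at most $O(t^2)$.
\item Take the least admissible $t$.
\end{enumerate}

\begin{proof}
Take optimal codes along a subsequence that attains $E(r)$. Let $\pi_n$ be the most frequent composition in the $n$-th code. It is shared by at least $M/(n+1)^{|\cX|}$ words, and we may assume $\pi_n\to\pi$. Fix any $V$ that vanishes wherever $W$ does, and write $D=D(V\|W|\pi)$ and $I=I(\pi,V)$.

\emph{Step 1.} For $0<t<1$ let $T(z|y)=(1-t)1\{z=y\}+t\nu(z)$. Put $\tilde W=WT$ and $\tilde V=VT$, and let
\[
\tilde D=D(\tilde V\|\tilde W|\pi),\qquad\tilde I(t)=I(\pi,\tilde V).
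\]
By convexity, $\tilde I(t)\le(1-t)I$. Fix $t$ with $\tilde I(t)<r$.

For each letter $z$ define a channel $U_z$ by
\begin{equation}\label{eq:U}
W(y|x)T(z|y)=\tilde W(z|x)U_z(y|x).
\end{equation}
If $\nu(z)=0$ we take $U_z(\cdot|x)$ to be the point mass at $z$, which satisfies \eqref{eq:U}. If $\nu(z)>0$, then (H1) gives
\[
U_z(z|x)\ge\frac{(1-t)W(z|x)}{(1-t)W(z|x)+t\nu(z)}\ge\frac1{1+\tau},\qquad\tau:=\frac{t}{(1-t)w}.
\]
So the matrix $B_z(a,b)=\sum_y\sqrt{U_z(y|a)U_z(y|b)}$, which is positive semidefinite, has entries in $[1/(1+\tau),1]$. The function $-\log v-1+v$ decreases on $(0,1]$, and $\log(1+\tau)-\tau/(1+\tau)\le\tau^2/2$. Hence
\begin{equation}\label{eq:lin}
-\log B_z(a,b)\le1-B_z(a,b)+\tau^2/2 .
\end{equation}

Let $(X,Y,Z)$ have law $\pi(x)V(y|x)T(z|y)$. Given $Z=z$, let $\pi^z$ be the law of $X$, let $V_z$ be the channel from $X$ to $Y$, and let $q_z$ be the law of $Y$. With expectations taken given $Z=z$, Jensen's inequality gives
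\begin{align*}
\sum_{a,b}\pi^z(a)\pi^z(b)B_z(a,b)&=\sum_y\Big(\sum_a\pi^z(a)\sqrt{U_z(y|a)}\Big)^2\\
&\ge\E\left[q_z(Y)\left(\E\Big[\frac{\sqrt{U_z(Y|X)}}{V_z(Y|X)}\,\Big|\,Y\Big]\right)^2\right]
\ge e^{-D(V_z\|U_z|\pi^z)-I(\pi^z,V_z)} .
\end{align*}
Now use $1-e^{-v}\le v$ and average over $z$. The chain rules for divergence and mutual information give
\begin{equation}\label{eq:chain}
1-\sum_z\Pr\{Z=z\}\sum_{a,b}\pi^z(a)\pi^z(b)B_z(a,b)\le\Gamma:=D-\tilde D+I-\tilde I(t).
\end{equation}

\emph{Step 2.} Choose joint types $\sigma_n$ on $\cX\times\cY$ that have first marginal $\pi_n$, vanish wherever $\tilde V$ does, and converge to the law of $(X,Z)$. For $\bz\in\cY^n$, list the messages $j$ for which $(\bx_j,\bz)$ has type $\sigma_n$. By the size of a conditional type class, the lists have $Me^{nH(Z|X)+o(n)}$ entries in total. At most $e^{nH(Z)+o(n)}$ lists are nonempty. This is exponentially smaller, because $\tilde I(t)<r$.

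Fix $\theta>0$. Apply Lemma \ref{lem:ramsey} to the words $(x_{j,i},z_i)_{i\le n}$ over $\cX\times\cY$. From each list, remove the pairs it supplies, one at a time, until fewer than $L$ entries remain. These pairs form $\mathcal M_\bz$. Their total number is $Me^{nH(Z|X)+o(n)}$.

Every listed word has the same value $\tilde W^n(\bz|\bx_j)=e^{-n(H(Z|X)+\tilde D)+o(n)}$. Lemma \ref{lem:match}, applied with the memoryless extension of $T$, and \eqref{eq:U} give
\begin{equation}\label{eq:lists}
\eps^*\ge e^{-n\tilde D-o(n)}\min\omega,\qquad
\omega:=\sum_\by\min\Big\{\prod_iU_{z_i}(y_i|x_i),\ \prod_iU_{z_i}(y_i|x_i')\Big\}.
\end{equation}
The outer minimum is over all $\bz$ and all selected pairs of words $\bx,\bx'$.

\emph{Step 3.} Fix such a pair. Draw independent $Y_i$ with probabilities proportional to $\sqrt{U_{z_i}(y|x_i)U_{z_i}(y|x'_i)}$, and let $G=\sum_i\log[U_{z_i}(Y_i|x_i)/U_{z_i}(Y_i|x_i')]$. Since $\min(u,v)=\sqrt{uv}\,e^{-|\log(u/v)|/2}$ for $u,v>0$,
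\[
\omega=\prod_iB_{z_i}(x_i,x_i')\cdot\E e^{-|G|/2}\ge\prod_iB_{z_i}(x_i,x'_i)\cdot e^{-|\E G|/2-O(\sqrt n)} .
\]
Here we used Jensen's inequality and $\operatorname{Var}G=O(n)$. The constants in this step depend only on $W$ and $t$.

By Lemma \ref{lem:ramsey}, the joint type of $(\bx,\bx',\bz)$ is entrywise within $\theta$ of
\[
\bar\Pi(a,b,z)=\frac1n\sum_{i:\,z_i=z}\mu_i(a)\mu_i(b),
\]
where $\mu_i$ is the distribution of the $i$-th input letter in a sublist. The mean of the $i$-th term of $G$ changes sign when $x_i$ and $x_i'$ are exchanged, and $\bar\Pi$ is symmetric in $a,b$. Hence $|\E G|=O(\theta n)$.

All words of the sublist have joint type $\sigma_n$ with $\bz$. So the average of $\mu_i$ over $\{i:z_i=z\}$ is $\sigma_n(\cdot|z)$. The quadratic form of $B_z$ is convex, so \eqref{eq:chain} gives
\[
\sum_{a,b,z}\bar\Pi(a,b,z)\big(1-B_z(a,b)\big)\le\Gamma+o(1).
\]
Together with \eqref{eq:lin}, this shows that, uniformly over the selected pairs,
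\[
-\tfrac1n\log\omega\le\Gamma+\tau^2/2+O(\theta)+o(1).
\]
Substitute in \eqref{eq:lists}. Let $n\to\infty$ and then $\theta\to0$, to get
\begin{equation}\label{eq:t}
E(r)\le D+I-\tilde I(t)+\tau^2/2\qquad\text{whenever }\tilde I(t)<r .
\end{equation}

\emph{Step 4.} If $I\le r$, every $t\in(0,1)$ is admissible, and $t\downarrow0$ gives $E(r)\le D$. If $I>r$, let $t$ decrease to the infimum $t_0$ of the admissible values. By continuity $\tilde I(t_0)=r$. Also $t_0\le1-r/I$, so the limit of $\tau$ is at most $(I-r)/(wr)$. In both cases \eqref{eq:t} bounds $E(r)$ by the expression in \eqref{eq:conv} for this $\pi$ and the arbitrary $V$.
\end{proof}

\begin{corollary}\label{cor:gap}
Let a DMC satisfy (H1), and let $0<r<r_{\rm cr}$. Put
\[
\gamma=\Esp(r)-\Erc(r),\qquad A=\frac{\Erc(r)^2}{2w^2r^2},\qquad\kappa=\frac{\gamma^2}{2\gamma+4A}>0 .
\]
Then $E(r)\le\Esp(r)-\kappa$. Further, let $m$ be an additive metric that equals $-\infty$ where $W=0$ and satisfies $|m-\log W|\le\delta$ elsewhere. Then, with $M=\lceil e^{nr}\rceil$,
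\[
\eps^*(n,M)\ge F^*(\log M)\,e^{n(\kappa-2\delta)-o(n)} .
\]
The ML metric is the case $\delta=0$.
\end{corollary}

\begin{proof}
Fix $\pi$. Let $V_0$ and $V_1$ attain the inner minima in $\Esp$ and $\Erc$, and take $V=(1-s)V_0+sV_1$ with $0\le s\le1$. Both $D$ and $\Delta$ are convex in $V$. Moreover $\Delta(\pi,V_0)=0$ and $\Delta(\pi,V_1)\le\Erc(r)$. The expression in \eqref{eq:conv} is therefore at most $\Esp(r)-s\gamma+As^2$. For $s=\gamma/(\gamma+2A)$ we have $s\gamma-As^2\ge s\gamma/2=\kappa$, which proves the first claim.

The second claim follows from the first and the estimate $E_F(r)\ge\Esp(r)-2\delta$, proved in Appendix \ref{app:sp}.
\end{proof}

For ML decoding and $r>r_{\rm cr}$, the exponents of $\eps^*$ and $F^*$ are known to agree \cite{ck,saddle}. Corollary \ref{cor:gap} shows that, for channels with a common output, they agree at no positive rate below $r_{\rm cr}$.

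\section{Discussion and Further Research}\label{sec:disc}

Theorem \ref{th:main} holds although the optimal prior is unknown. It does not need the slope of the spectrum at that prior, because it builds a new prior from a new code. It does not make $F^*$ easier to compute, and it does not evaluate $C_m$.

The factor in \eqref{eq:main} is shown to tend to one only when $\log(1/F^*)=o(n^{1/3})$. At a fixed rate we have the weaker statement in part 2 of Theorem \ref{th:dmc}. We do not know whether $E_m=E_F$ on a whole interval below $C_m$ for every metric. Corollary \ref{cor:gap} shows that such an identity cannot hold at all rates.

In the matched case $F^*$ is the error probability of the best code with non-signaling assistance \cite{matthews,ef26}. So, for a DMC with a common output, this assistance strictly increases the error exponent at every positive rate below the critical rate. The constant in \eqref{eq:conv} has not been optimized, and the gain $\kappa$ can be very small.

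Both arguments rely on the common output. It lets us free positions of a code in Theorem \ref{th:exchange}, and it keeps the Bhattacharyya coefficients close to one in Theorem \ref{th:conv}. We have not proved either result for channels without one.

\appendices

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:g}}
We have $\Lambda(j)=0$ for $j<k$, and $\Lambda(j)=w^{-k}\prod_{i=0}^{k-1}\frac{j-i}{n-i}$ for $j\ge k$. This is nondecreasing, and
\[
\Lambda(j)\le\Big(\frac{j}{nw}\Big)^k\le\exp\Big(\frac{k(j-nw)}{nw}\Big).
\]
Put $\alpha=k^2/(8nw^2)$ and $h=\log(1/u)$. Hoeffding's lemma gives $\E\Lambda(N_0)^p\le e^{\alpha p^2}$ for $p\ge1$. For $\phi$ as in \eqref{eq:g}, H\"older's inequality gives
\[
\E\phi(N_k)=\E[\phi(N_0)\Lambda(N_0)]\le u^{1-1/p}e^{\alpha p}=u\,e^{h/p+\alpha p}.
\]
If $h\ge\alpha$, take $p=\sqrt{h/\alpha}$ to get $g_k(u)\le ue^{2\sqrt{\alpha h}}$, which is the claim. If $h<\alpha$, then $ue^{2\sqrt{\alpha h}}\ge1$ and the claim is trivial.

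\subsection{Proof of Theorem \ref{th:dmc}}
For a DMC we have $\delta_k(M)=\eps^*(k,M)$. So $\delta_k(\lceil e^{kr'}\rceil)\to0$ as $k\to\infty$, for each $0<r'<C_m$.

\emph{Part 1.} Suppose the bound fails. Choose $t$ and $v$ with
\[
1-r/C_m<t<1,\qquad w+(1-w)t<v<1,\qquad d(v\|w)<E_m(r).
\]
Choose $r'<C_m$ with $r+tr'>C_m$. Let $k=\lceil tn\rceil$, $M_1=\lceil e^{nr}\rceil$ and $M_2=\lceil e^{kr'}\rceil$. Since $\Lambda$ is nondecreasing,
\[
g_k(\eps^*(M_1))\le\Pr\{N_k>nv\}+\frac{\eps^*(M_1)}{\Pr\{N_0=\lfloor nv\rfloor\}} .
\]
The first term tends to zero by the law of large numbers. So does the second, whose denominator is $e^{-nd(v\|w)+o(n)}$. Theorem \ref{th:exchange} with $\eta=1/2$ gives codes of rate $r+tr'-o(1)$ with vanishing error probability. This contradicts the definition of $C_m$.

\emph{Part 2.} The upper bound is (F3). The exponent $E_F(r)$ is at most $\log(1/w)$. If it is positive, apply Theorem \ref{th:main} with $f=e^{-nh}$ and let $h\uparrow E_F(r)$. This gives
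\[
E_m(r)\ge E_F(r)\big(1-K\sqrt{E_F(r)}\big),
\]
which is trivial if $E_F(r)=0$. Now put $s=C_m-r$. By (F2) and \eqref{eq:split}, $E_m(r-s)\ge\min\{E_F(r),s\}$. By part 1, $E_m(r-s)=O(s^2)$, which is less than $s$ for small $s$. Hence $E_F(r)=O(s^2)$, and the claim follows.

\emph{Part 3.} Take $0<h<\sqrt{w/(1-w)}\,(\Phi^{-1}(\eps_2)-\Phi^{-1}(\eps_1))$ and $k=\lceil h\sqrt n\rceil$. Since $\Lambda$ is nondecreasing, a threshold test attains the maximum in \eqref{eq:g}. The means of $N_k$ and $N_0$ differ by $k(1-w)$, so the central limit theorem gives
\[
g_k(\eps_1)\to\Phi\Big(\Phi^{-1}(\eps_1)+h\sqrt{(1-w)/w}\Big)<\eps_2 .
\]
Apply Theorem \ref{th:exchange} with $M_1=M^*(n,\eps_1)$, $M_2=\lceil e^{kr'}\rceil$ and $\eta=1/n$. For large $n$,
\[
\log M^*(n,\eps_2)\ge\log M^*(n,\eps_1)+kr'-O(\log n).
\]
Finally let $r'$ and $h$ increase to their upper limits.

\subsection{Proof of Lemma \ref{lem:ramsey}}
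Fix an integer $h$ with $1/h+\sqrt{6/h}\le\theta$. Color each pair $j<j'$ by its joint type, with the entries rounded down to multiples of $1/h$. The number of colors does not depend on $n$. By Ramsey's theorem, if $L$ is large enough, there are $2h$ entries all of whose pairs have the same color. Let $\Pi$ be the joint type of the first two.

On $\mathbb R^n$ use the inner product $\frac1n\sum_iu_iv_i$. For $a\in\mathcal A$, let $u^a$ and $v^a$ be the averages of the indicator vector of the letter $a$ over the first $h$ and the last $h$ entries. Then
\[
|\langle u^a,v^b\rangle-\Pi(a,b)|\le1/h,\qquad\|u^a\|^2,\ \|v^a\|^2\le\Pi(a,a)+2/h .
\]
It follows that $\|u^b-v^b\|^2\le6/h$. Since $\|u^a\|\le1$, we get $|\langle u^a,u^b\rangle-\Pi(a,b)|\le\theta$. Take the first $h$ entries as the sublist, so that $\mu_i(a)=u^a_i$.

\section{The sphere packing estimate for $F^*$}\label{app:sp}

We show that $E_F(r)\ge\Esp(r)-2\delta$ for the metrics of Corollary \ref{cor:gap}. For $\delta=0$ this is known \cite{saddle}, and the argument is the usual one by types \cite{ck}.

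Let $\pi$ attain $\Esp(r)$, and let $Q$ be uniform on the type class of $\pi_n\to\pi$. Let $(\bx,\by)$ have positive probability and conditional type $V$, and suppose that $p_e\ge1/M$. There are polynomially many conditional types. The words having conditional type $V'$ with $\by$ carry $Q$-mass at most $e^{-nI(\pi_n,V')+O(\log n)}$. Hence some $V'$ has the same output marginal as $V$, at least the same metric, and
\[
I(\pi_n,V')\le r_n:=r+O(\log n/n).
\]

For any channel $V$,
\[
D(V\|W|\pi_n)-I(\pi_n,V)=-H(\pi_nV)-\sum_{x,y}\pi_n(x)V(y|x)\log W(y|x).
\]
Comparing the metrics therefore gives
\[
D(V'\|W|\pi_n)-I(\pi_n,V')\le D(V\|W|\pi_n)-I(\pi_n,V)+2\delta .
\]
Either $I(\pi_n,V)\le r_n$, or else $I(\pi_n,V)>I(\pi_n,V')$ and so $D(V\|W|\pi_n)\ge D(V'\|W|\pi_n)-2\delta$. In both cases
\[
D(V\|W|\pi_n)\ge\min_{V'':\,I(\pi_n,V'')\le r_n}D(V''\|W|\pi_n)-2\delta .
\]
By compactness and lower semicontinuity, the lower limit of this minimum is at least $\Esp(r)$. A conditional type $V$ has probability at most $e^{-nD(V\|W|\pi_n)}$, and summing over types proves the estimate.

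\end{document}
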